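# A Solution to the One-Class Problem for Non-Flat Log-Concave Densities with Polynomially Many Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighbourhood measures rest on the idea that ordering points by density is easier than estimating the density. In this work the idea is proved for log-concave densities $f$ on $\mathbb{R}^d$, with no smoothness or curvature assumption. We show that, for fixed $\varepsilon$, a sample of size polynomial in $d$ determines $\log f$ up to an additive constant and an error of standard deviation $\varepsilon\sqrt d$. If $\mathrm{Var}\log f(X)\ge vd$ for a fixed $v>0$ and $d$ is large, this yields the density ranking and all high density regions with any fixed error probability, although density estimation in such classes can need exponentially many points. If $v$ tends to zero with $d$, no polynomial sample size suffices for ranking. The main tool is a new inequality on the stability of $\log f(X)$ under Gaussian smoothing. The polynomial bound uses the recently proved Kannan–Lovász–Simonovits conjecture, and it concerns sample size, not running time.

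## 1 Introduction

Outlier detection and cluster analysis often require the regions where a density is high. One-Class Support Vector Machines [17] were designed for this task. Muñoz and Moguerza [15] observed that only the order induced by the density matters. They called *neighbourhood measure* any statistic that recovers this order asymptotically, and obtained the regions by thresholding it at a sample quantile. They argued that this avoids the difficulty of density estimation, and their experiments on normal data showed almost no loss up to dimension 200.

Their theory, however, keeps the dimension fixed, as do later results on level sets, minimum volume sets and ranking (see for instance [5,18,20]). It does not tell whether the order can be learned at sample sizes where the density cannot. Log-concave densities are a natural test. They form a non-parametric class that allows kinks and arbitrary convex supports, and estimating them needs exponentially many points [12].

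The concrete problem is the following. From an iid sample of a log-concave density $f$ with law $P$, we want to rank new points by density and to estimate the minimum volume sets $S_\alpha(f)=\{x\mid f(x)\ge\alpha\}$. It is known that $\mathrm{Var}\log f(X)\le d$ [9,16], which sharpens [4]. Hence $\log f$ has to be recovered with an error much smaller than $\sqrt d$. A small error per coordinate, that is, an error $\varepsilon d$, says nothing by itself about the order.

We prove that the required accuracy is attainable, up to an additive constant, from polynomially many points and for every log-concave density (Theorem 3). For the classes defined by $\mathrm{Var}\log f(X)\ge v_dd$, ranking to any fixed error from polynomially many points is possible if and only if $v_d$ stays away from zero (Theorem 5). The closest statistical result we know is due to Bizeul and Klartag [2], who learn Lipschitz functions by polynomials under certain log-concave designs. There the function values are observed with noise. Here no value of $\log f$ is observed, and its gradient need not be square integrable. The inequality that overcomes this (Theorem 1) contains the bound of [9,16] as a limiting case.

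Section 2 shows that Gaussian smoothing with a small fixed bandwidth nearly preserves the density order. Section 3 builds the algorithm. Section 4 gives the lower bounds, and Section 5 concludes.

## 2 A Neighbourhood Measure with Fixed Bandwidth

Throughout, $f=e^{-V}$ with $V:\mathbb{R}^d\to\mathbb{R}\cup\{+\infty\}$ convex. The vectors $X,X'\sim f$ and $Z\sim N(0,I_d)$ are independent. We write $\mathrm{sd}(g)$ for the standard deviation of $g(X)$, and $\|\cdot\|$ for the Euclidean or Hilbert–Schmidt norm. The letters $c,C$ denote positive universal constants that may change from line to line.

**Definition 1. Ranking Error and Non-Flat Densities.** *The ranking error of a function $M:\mathbb{R}^d\to\mathbb{R}$ is*
$$\mathcal E(M)=2\Pr\big(f(X)>f(X'),\ M(X)\ge M(X')\big).$$
*For $0<v\le1$, $\mathcal F_d(v)$ is the class of log-concave densities on $\mathbb{R}^d$ with $\mathrm{Var}\,V(X)\ge vd$.*

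Thus $\mathcal E(M)$ is the probability that $M$, used as a sparsity measure in the sense of [15], fails on a random pair.

*Example 1.* Normal densities belong to $\mathcal F_d(1/2)$. The product of $d$ copies of a non-uniform log-concave density on $\mathbb{R}$ belongs to $\mathcal F_d(v)$ with $v$ independent of $d$. If $K$ is any convex body with the origin in its interior and $r\ge1$, the density proportional to $\exp(-\|x\|_K^r)$ belongs to $\mathcal F_d(1/r)$, since $\|X\|_K^r$ is gamma with shape $d/r$. The classes are affine invariant.

Given $M$, $\nu\in(0,1)$ and $m$ fresh sample points, the naive algorithm of [15] returns $R_\nu=\{x\mid M(x)\le\rho^*\}$, where $\rho^*$ is the $\lceil\nu m\rceil$-th smallest of the $m$ values of $M$. The next proposition reduces both of our problems to a variance bound.

**Proposition 1. Order property.** *Let $\sigma=\mathrm{sd}(V)>0$, $\mathrm{sd}(M-V)\le\delta$ with $\delta>0$, and $\omega=(\delta/\sigma)^{2/3}+1/\sigma$. Then:*

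1. *$\mathcal E(M)\le10\omega$.*
2. *For $\beta>0$, with probability at least $1-2e^{-2m\beta^2}$, we have $P(R_\nu\triangle S_\alpha(f))\le10\omega+\beta$ for all $\alpha$ such that $\nu=P(S_\alpha(f))\in(0,1)$.*

*Proof.* Let $U$ be an independent standard exponential variable. The density of $V(X)+U$ at $s$ is $e^{-s}\mathrm{vol}\{V\le s\}$, which is log-concave by the Brunn–Minkowski inequality. A log-concave density on $\mathbb{R}$ is bounded by the inverse of its standard deviation [14], and hence here by $1/\sigma$. Since $\Pr(U\le1)>1/2$, every interval $I$ satisfies
$$\Pr(V(X)\in I)\le2(|I|+1)/\sigma.\tag{1}$$

Subtract a constant from $M$ so that $M-V$ has mean zero, and put $b=(\delta^2\sigma)^{1/3}$. By Chebyshev's inequality, $P(|M-V|>b)\le(\delta/\sigma)^{2/3}=b/\sigma$.

1\. A pair is misordered only if $|M-V|>b$ at one of its points or $|V(X)-V(X')|\le2b$. By (1), this has probability at most $2b/\sigma+2(4b+1)/\sigma\le10\omega$.

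2\. Likewise, both $\{M\le\rho^*\}$ and $\{M<\rho^*\}$ differ from $S=\{V\le\rho^*\}$ by a set of probability at most $b/\sigma+2(2b+1)/\sigma\le5\omega$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with the stated probability, $P(M\le\rho^*)\ge\nu-\beta$ and $P(M<\rho^*)\le\nu+\beta$ for all $\nu$. Hence $|P(S)-\nu|\le5\omega+\beta$. The sets $S$ and $S_\alpha(f)$ are nested, so this also bounds $P(S\triangle S_\alpha(f))$. □

For a probability measure $Q$ and $t>0$, let $Q_t$ be the density of its convolution with $N(0,tI_d)$. Put
$$f_t=P_t=e^{-V_t},\qquad\varphi_t(x)=E\,V_t(x+\sqrt tZ),\qquad J(t)=E\|\nabla V_t(X+\sqrt tZ)\|^2.$$
The function $V_t$ is smooth, with $0\le\nabla^2V_t\le I_d/t$. The number $J(t)$ is the Fisher information of $f_t$. Recall that Fisher information does not increase when an independent vector is added.

As an approximation of $f$, the density $f_t$ is useless in high dimension. Already for $f=N(0,I_d)$ and fixed $t$, their total variation distance tends to one. The order behaves differently.

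**Theorem 1.** *For every log-concave density on $\mathbb{R}^d$ and every $t>0$,*
$$\mathrm{Var}\big(V(X)-\varphi_t(X)\big)\le tJ(t)\le d.$$

*Proof.* Let $Y=X+\sqrt tZ$ and $\hat X=E[X|Y]$. Differentiating $f_t$ gives $t\nabla V_t(Y)=Y-\hat X$. By orthogonality,
$$td=E\|Y-X\|^2=t^2J(t)+E\|X-\hat X\|^2,\tag{2}$$
which proves the second inequality.

For the first one, suppose to begin with that $V$ is finite and smooth, with bounded Hessian. For smooth vector fields $F,H$ with bounded derivatives, define
$$B(F,H)=E\langle\nabla F(X),\nabla H(X)\rangle-\frac1t\sum_{i=1}^dE\,\mathrm{Cov}\big(F_i(X),H_i(X)\mid Y\big).$$
Given $Y=y$, the density of $X$ is proportional to $\exp(-V(x)-\|x-y\|^2/2t)$. The Brascamp–Lieb inequality gives $\mathrm{Var}(F_i(X)|Y)\le tE[\|\nabla F_i(X)\|^2\mid Y]$. Therefore the symmetric bilinear form $B$ satisfies
$$0\le B(F,F)\le E\|\nabla F(X)\|^2.\tag{3}$$
For the identity field, (2) gives $B(\mathrm{id},\mathrm{id})=tJ(t)$.

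Now let $u$ be smooth with compact support, and let $Lu=\Delta u-\langle\nabla V,\nabla u\rangle$. We have $X-\hat X=t\nabla V_t(Y)-\sqrt tZ$, where $Z$ is independent of $X$ and $E[\nabla V_t(Y)|X]=\nabla\varphi_t(X)$. Integrating by parts twice,
$$\begin{aligned}B(\mathrm{id},\nabla u)&=E\,\Delta u(X)-\tfrac1tE\langle X-\hat X,\nabla u(X)\rangle\\&=E\langle\nabla V(X)-\nabla\varphi_t(X),\nabla u(X)\rangle=-E\big[(V-\varphi_t)(X)\,Lu(X)\big].\end{aligned}$$
The Cauchy–Schwarz inequality for $B$, together with (3), yields
$$\big(E[(V-\varphi_t)Lu]\big)^2\le tJ(t)\,E\|\nabla^2u\|^2\le tJ(t)\,E(Lu)^2.$$
The last step uses Bochner's formula $E(Lu)^2=E\|\nabla^2u\|^2+E\langle\nabla^2V\,\nabla u,\nabla u\rangle$ and the convexity of $V$. The functions $Lu$ are dense among the mean zero functions of $L^2(P)$ [6]. This proves the claim in the smooth case.

For general $f$, apply that case to $f_r$ with $r>0$. With $g_r(x)=V_r(x)-EV_{t+r}(x+\sqrt tZ)$ we obtain
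$$\tfrac12\iint\big(g_r(x)-g_r(x')\big)^2f_r(x)f_r(x')\,dx\,dx'\le tJ(t+r)\le tJ(t).$$
As $r\to0$, $f_r\to f$ in the interior of the support. Also $0\le V_s(y)-\frac d2\log(2\pi s)\le E\|y-X\|^2/2s$, so dominated convergence gives $g_r\to V-\varphi_t$ there. Fatou's lemma concludes the proof. □

*Remark 1.* As $t\to\infty$, $E\|\nabla\varphi_t(X)\|^2\le J(t)\to0$, so $\mathrm{sd}(\varphi_t)\to0$ by the Poincaré inequality recalled below. Theorem 1 then becomes the sharp bound $\mathrm{Var}\,V(X)\le d$. Testing against $Lu$ is the classical $L^2$ method, used in [6,16]; the new ingredient is the form $B$. Comparing gradients would not suffice: for the uniform density on $[-1,1]^d$, $E\|\nabla V(X)-\nabla\varphi_t(X)\|^2$ is of order $d/\sqrt t$ as $t\to0$.

We next show that $tJ(t)/d$ is small for a bandwidth that does not depend on $d$. Call $f$ *normalized* if $\|EX\|\le2$ and its covariance satisfies $I_d\le\Sigma\le4I_d$. Let $\kappa\ge1$ be such that every normalized log-concave density on $\mathbb{R}^d$ satisfies the Poincaré inequality
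$$\mathrm{Var}\,g(X)\le\kappa\,E\|\nabla g(X)\|^2\quad\text{for all smooth }g.\tag{4}$$
The Kannan–Lovász–Simonovits conjecture, proved in [3] (see also [1]), states that $\kappa$ can be taken to be a universal constant. We keep $\kappa$ explicit so that the role of this result is visible.

Following [7], (4) and the Riesz representation theorem provide, for each $\theta\in\mathbb{R}^d$, a vector field $\tau_\theta$ such that
$$E[\langle\theta,X-EX\rangle g(X)]=E\langle\tau_\theta(X),\nabla g(X)\rangle,\qquad E\|\tau_\theta(X)\|^2\le\kappa\langle\Sigma\theta,\theta\rangle,\tag{5}$$
for all smooth $g$ with bounded gradient. Taking $g$ linear shows that $E\tau_\theta(X)=\Sigma\theta$.

**Proposition 2.** *If $f$ is log-concave and normalized, then $tJ(t)\le8(\kappa t)^{1/4}d$ for all $t>0$.*

*Proof.* We may assume $EX=0$ and $\lambda=(\kappa t)^{1/4}\le1$. Put $m=\lceil\kappa/\lambda\rceil\le2\kappa/\lambda$, $s=\lambda/m$ and $r=t/2$. Let $S=s(X_1+\dots+X_m)$, where the $X_l$ are further independent copies of $X$. The idea is that adding $S$ costs little entropy, by convexity, and smooths almost as a Gaussian does.

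We first bound the Fisher information $J_W$ of $W=S+\sqrt rZ$. Let $\theta_i=\Sigma^{-1}e_i$, so that $\langle\Sigma\theta_i,\theta_i\rangle\le1$. Let $\bar\tau_i=\frac1m\sum_l\tau_{\theta_i}(X_l)$, which has mean $e_i$, and
$$A_i=\frac1{ms}\sum_{l=1}^m\langle\theta_i,X_l\rangle+\frac{\langle e_i-\bar\tau_i,Z\rangle}{\sqrt r}.$$
By (5) and Gaussian integration by parts, every test function $g$ satisfies
$$E[A_ig(W)]=E\langle\bar\tau_i,\nabla g(W)\rangle+E\langle e_i-\bar\tau_i,\nabla g(W)\rangle=E\,\partial_ig(W).$$
Hence $E[A_i|W]$ is, up to sign, the $i$-th component of the score of $W$, and
$$J_W\le\sum_iEA_i^2\le d\Big(\frac1{ms^2}+\frac\kappa{mr}\Big)\le\frac{4\lambda d}t.$$

Let $h$ denote differential entropy. The vector $(X+S)/(1+\lambda)$ is a convex combination of copies of $X$. As in [8], Gibbs' inequality and convexity give
$$h\Big(\frac{X+S}{1+\lambda}\Big)\le EV\Big(\frac{X+S}{1+\lambda}\Big)\le EV(X)=h(X).$$
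Thus $h(X+S)-h(X)\le\lambda d$. This difference is the mutual information between $S$ and $X+S$, so data processing gives $h(X+W)-h(X+\sqrt rZ)\le\lambda d$. Finally we apply de Bruijn's identity twice on $[r,t]$, with the monotonicity of Fisher information:
$$\begin{aligned}\frac t4J(t)&\le h(X+\sqrt tZ)-h(X+\sqrt rZ)\\&\le h(X+S+\sqrt tZ)-h(X+W)+\lambda d\le\frac t4J_W+\lambda d\le2\lambda d.\qquad\square\end{aligned}$$

It remains to replace the unknown $P$ by a rough approximation.

**Definition 2. Averaged Parzen Measures.** *For $t>0$ and a probability measure $Q$ with finite moments of all orders, let*
$$M_Q(x)=-\frac1t\int_t^{2t}E\log Q_s(x+\sqrt sZ)\,ds.$$

When $Q$ is the empirical measure, $Q_s$ is the Parzen window used in [15]. Below, $D$ denotes the Kullback–Leibler divergence and $W_2$ the quadratic Wasserstein distance.

**Theorem 2.** *If $f$ is log-concave and normalized, then for all $t$ and $Q$ as in Definition 2,*
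$$\mathrm{sd}(M_Q-V)\le\sqrt{8(2\kappa t)^{1/4}d}+\sqrt{\frac{2\kappa}tD(f_t\|Q_t)},\qquad D(f_t\|Q_t)\le\frac{W_2^2(P,Q)}{2t}.$$

*Proof.* The function $M_P$ is the average of $\varphi_s$ over $s\in[t,2t]$. By Theorem 1 and Proposition 2, $\mathrm{sd}(M_P-V)$ is at most the first term.

The gradient of $\log Q_s$ grows at most linearly, so we may differentiate under the integrals. Jensen's inequality and the relative form of de Bruijn's identity [19] give
$$E\|\nabla(M_Q-M_P)(X)\|^2\le\frac1t\int_t^{2t}\!\!\int\Big\|\nabla\log\frac{f_s}{Q_s}\Big\|^2f_s\,dy\,ds=\frac2t\big[D(f_t\|Q_t)-D(f_{2t}\|Q_{2t})\big].$$
By (4), $\mathrm{sd}(M_Q-M_P)$ is at most the second term. The last claim follows from the joint convexity of $D$ along an optimal coupling, since the divergence between $N(x,tI_d)$ and $N(x',tI_d)$ is $\|x-x'\|^2/2t$. □

Notice the change of scale. A divergence that is a small multiple of $d$ produces a measure whose fluctuation around $V$ is a small multiple of $\sqrt d$. The rest of the error is an additive constant, which the naive algorithm ignores.

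## 3 The Polynomial One-Class Algorithm

In this section we find a suitable $Q$ from few points. The Parzen window will be centred on the image of a Gaussian vector under a fitted polynomial map.

Let $0<\eta\le1$ and $k=\lceil4\kappa/\eta^4\rceil$. Consider the polynomial maps $\pi:\mathbb{R}^d\to\mathbb{R}^d$ of degree at most $k$, with the norm $(E\|\pi(Z)\|^2)^{1/2}$. This space has dimension at most $(d+1)^{k+1}$. Fix a maximal $\eta\sqrt d$-separated subset of its ball of radius $4\sqrt d$, and let $\mathcal Q_\eta$ be the corresponding family of laws of $\pi(Z)$. By the usual volume comparison,
$$\log|\mathcal Q_\eta|\le(d+1)^{k+1}\log(9/\eta).\tag{6}$$

**Proposition 3.** *If $f$ is log-concave and normalized, some $Q\in\mathcal Q_\eta$ satisfies $W_2(P,Q)\le3\eta\sqrt d$.*

*Proof.* We use two known results.

* If a centred vector $W$ and random vectors $b_i$ satisfy $E[W_ig(W)]=E\langle b_i,\nabla g(W)\rangle$ for all test functions $g$, then $W_2^2(W,Z)\le\sum_iE\|b_i-e_i\|^2$ [13, Proposition 3.1].
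* For log-concave $P$ and $s>0$, there is a 1-Lipschitz map $\Psi$ such that $\Psi(X+\sqrt sZ)$ has law $P$ [11, Theorem 1.2, after scaling].

Take $s=4\kappa/\eta^2$ and $W=(X-EX)/\sqrt s+Z$. By (5), the first result applies with $b_i=e_i+\tau_{e_i}(X)/s$. It gives
$$W_2^2(X+\sqrt sZ,\ EX+\sqrt sZ)\le4\kappa d/s=\eta^2d.$$
Let $F(z)=\Psi(EX+\sqrt sz)$. The law of $F(Z)$ is within $\eta\sqrt d$ of $P$. Since $E\|X\|^2\le8d$, it follows that $E\|F(Z)\|^2\le16d$.

The map $F$ is $\sqrt s$-Lipschitz. Its Hermite expansion truncated at degree $k$ therefore lies in the ball and has squared error at most $E\|\nabla F(Z)\|^2/(k+1)\le sd/(k+1)\le\eta^2d$. Passing to the separated subset costs another $\eta\sqrt d$. □

**Polynomial One-Class Algorithm**

> (1) Choose $\varepsilon\in(0,1)$. Put $t=(\varepsilon^2/32)^4/(2\kappa)$ and $\eta=\varepsilon^{3/2}t/\sqrt{80\kappa}$. Split the $n$ points into three parts of size $m=\lfloor n/3\rfloor$.
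>
> (2) Compute the mean $\hat\mu$ and covariance $\hat\Sigma$ of the first part. From now on use the coordinates $\sqrt2\,\hat\Sigma^{-1/2}(x-\hat\mu)$.
>
> (3) Add independent $N(0,tI_d)$ noise to the second part, obtaining $y_1,\dots,y_m$. Choose $\hat Q\in\mathcal Q_\eta$ maximizing $\sum_i\log Q_t(y_i)$, and put $M=M_{\hat Q}$.
>
> (4) Obtain the regions $R_\nu$ by applying the naive algorithm to $M$ on the third part.

**Theorem 3.** *Let $N(\varepsilon)=(d+1)^{C\kappa^7\varepsilon^{-38}}$, with $C$ a sufficiently large universal constant.*

1. *For every log-concave density on $\mathbb{R}^d$ and $n\ge N(\varepsilon)$, with probability at least $1-\varepsilon$,*
$$\mathrm{sd}(M+\log f)\le\varepsilon\sqrt d.$$
2. *Let $f\in\mathcal F_d(v)$, $0<\gamma<1$ and $d\ge1600/(v\gamma^2)$. Take $\varepsilon=\sqrt v(\gamma/40)^{3/2}$ and $n\ge N(\varepsilon)$. With probability at least $1-\gamma$,*
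$$\mathcal E(M)\le\gamma\qquad\text{and}\qquad P(R_\nu\triangle S_\alpha(f))\le\gamma$$
*for all $\alpha$ such that $\nu=P(S_\alpha(f))\in(0,1)$.*

*Since $\kappa$ is universal, the sample size is polynomial in $d$ for fixed $\varepsilon$, or for fixed $v$ and $\gamma$.*

*Proof.* 1. In coordinates where $f$ has mean zero and identity covariance, the components of $X$ have universally bounded fourth moments [14]. Since $m\ge Cd^2/\varepsilon$, Chebyshev's inequality gives $\|\hat\mu\|\le1$ and $I_d/2\le\hat\Sigma\le2I_d$ in those coordinates, with probability at least $1-\varepsilon/2$. On this event the density after step (2) is normalized. An affine change of coordinates only adds a constant to $V$. We condition on such a first part.

Step (3) minimizes the empirical mean of
$$\ell_Q(y)=-\log\int e^{-\|y-x\|^2/2t}\,dQ(x).$$
The true mean equals $D(f_t\|Q_t)$ plus a constant independent of $Q$. By Jensen's inequality, $0\le\ell_Q(y)\le(\|y\|^2+16d)/t$ for all $Q\in\mathcal Q_\eta$, and this envelope has $L^2(f_t)$ norm at most $Cd/t$. Symmetrization and the maximal inequality for a finite family of Rademacher sums bound the expected largest deviation between empirical and true means by $C(d/t)\sqrt{\log(2|\mathcal Q_\eta|)/m}$. With Proposition 3 and the last claim of Theorem 2,
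$$E\,D(f_t\|\hat Q_t)\le\frac{9\eta^2d}{2t}+\frac{Cd}t\sqrt{\frac{\log(2|\mathcal Q_\eta|)}m}\le\frac{5\eta^2d}t.$$
The last inequality holds for $m\ge(d+1)^{Ck}$, by (6) and $\eta^{-4}\le k$. Our parameters give $k\le C\kappa^7\varepsilon^{-38}$, so it holds for $n\ge N(\varepsilon)$.

In Theorem 2, the first term now equals $\varepsilon\sqrt d/2$. The square of the second has mean at most $10\kappa\eta^2d/t^2=\varepsilon^3d/8$. By Markov's inequality, the second term exceeds $\varepsilon\sqrt d/2$ with probability at most $\varepsilon/2$.

2\. Apply Proposition 1 with $\delta=\varepsilon\sqrt d$, $\sigma\ge\sqrt{vd}$ and $\beta=\gamma/2$. Then $\omega\le\gamma/20$, and the failure probability is at most $\varepsilon+2e^{-m\gamma^2/2}\le\gamma$. □

*Remark 2.* We have not optimized the exponent. With the earlier bound $\kappa\le C\log(d+1)$ of [10] in place of [3], the theorem gives a quasi-polynomial sample size.

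*Remark 3.* Uniform densities have no order to learn, but part 1 still applies to them in a useful way. Let $X$ be uniform on a convex body $K$ with the origin in its interior, and let $\Gamma$ be an independent gamma variable with shape $d+1$. Then $\Gamma X$ has density proportional to $e^{-\|x\|_K}$. The gauge $\|\Gamma X\|_K$ has known mean $d$, so the additive constant in $M$ can be fixed by a sample average. Thus polynomially many uniform points determine the gauge of an arbitrary such body with relative error $O(\varepsilon/\sqrt d)$ at a typical point $\Gamma X$.

## 4 Lower Bounds

In this section we compare Theorem 3 with what any procedure can achieve as the dimension increases.

### 4.1 Density Estimation

For uniform densities on convex sets in $\mathbb{R}^p$, $p\ge2$, the minimax squared Hellinger risk is at least $cn^{-2/(p+1)}$ [12, Theorem 1]. Take $p=\lfloor d/2\rfloor$ and append $d-p$ independent standard normal coordinates. The resulting densities belong to $\mathcal F_d(1/4)$, and taking marginals does not increase the Hellinger distance. So, for $d\ge4$, the minimax risk on $\mathcal F_d(1/4)$ is at least $cn^{-4/d}$. On this class, a small fixed error needs exponentially many points for the density and polynomially many for its order.

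### 4.2 Ranking

The next theorem shows that the degree of the polynomial in Theorem 3 must grow at least as a power of $1/v$ and as a power of $1/\gamma$.

**Theorem 4.** *There are universal constants $c,C>0$ with the following property. Let $k\ge1$ be an integer, $d\ge Ck^8$ and $1\le n\le c(d/4k)^k$. Every rule, possibly randomized, that builds $M$ from $n$ sample points satisfies*
$$\text{(a)}\ \sup_{f\in\mathcal F_d(c/k^8)}E\,\mathcal E(M)\ge c,\qquad\qquad\text{(b)}\ \sup_{f\in\mathcal F_d(1/6)}E\,\mathcal E(M)\ge\frac c{k^4}.$$

*Proof.* Let $p=\lfloor d/3\rfloor$, $q=d-2p$ and $x=(u,w,z)\in\mathbb{R}^p\times\mathbb{R}^p\times\mathbb{R}^q$. Let $a=c_1/k^4$, with $c_1\le1/2$ a small universal constant. By the choice of $C$, we may assume that $p$ is large and $a^2p\ge1$.

Let $T=(T_1,\dots,T_p)$ consist of tensors of order $k$ on $\mathbb{R}^p$ with independent $N(0,1)$ entries. Put $\psi(u)=(u/\sqrt p)^{\otimes k}$, $G_j(u)=\langle T_j,\psi(u)\rangle$ and
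$$f_T(x)=g_0(u)\,g_2(z)\prod_{j=1}^pg_1(w_j)\big(1+aw_j\sin G_j(u)\big).$$
Here $g_0\propto e^{-\|u\|^2/4}$ on $\{\|u\|^2\le p\}$ and $g_1\propto e^{-aw^2}$ on $[-1,1]$ are densities. The density $g_2$ is uniform on the unit cube in case (a) and standard normal in case (b). Since $g_1$ is even, $f_T$ is a density and $u$ has law $g_0$ for every $T$. On the support, up to a constant independent of $T$,
$$V_T=V_T^0-\log g_2(z),\qquad V_T^0=\frac{\|u\|^2}4+\sum_j\ell(G_j(u),w_j),$$
where $\ell(g,w)=aw^2-\log(1+aw\sin g)$. The function $\ell$ and its derivatives up to order two are bounded by $Ca$, and $\partial_w^2\ell\ge2a$.

**Log-concavity.** Let $\|T\|_*$ be the supremum of $T$, viewed as a $(k+1)$-linear form, over unit vectors. The Sudakov–Fernique inequality gives $E\|T\|_*\le(k+1)\sqrt p$. By Gaussian concentration, $\|T\|_*\le3k\sqrt p$ outside an event of probability $e^{-p/2}$. In that case, on $\{\|u\|^2\le p\}$, the first two derivatives of $G=(G_j)$ in a direction $\xi$ satisfy
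$$\|G'\|\le3k^2\|\xi\|,\qquad\sum_j|G_j''|\le\sqrt p\,\|G''\|\le3k^3\|\xi\|^2.$$
The second derivative of $V_T^0$ in the direction $(\xi,\zeta)$ is then at least
$$\tfrac12\|\xi\|^2+2a\|\zeta\|^2-Ca\big(k^4\|\xi\|^2+k^2\|\xi\|\|\zeta\|\big),$$
which is non-negative if $c_1=ak^4$ is small enough. So $f_T$ is log-concave.

**Membership in the classes.** Given $T$ and $u$, the $w_j$ are independent, with densities bounded below by $c$ on $[-1,1]$. The even part of $\ell(g,\cdot)$ is $aw^2-\frac12\log(1-a^2w^2\sin^2g)$, which increases in $w^2$ with slope at least $a$. Hence $\ell(g,\cdot)$ has variance at least $ca^2$ under the uniform law, and so also under the law of $w_j$. It follows that $\mathrm{Var}\,V_T(X)\ge ca^2p\ge cd/k^8$. In case (b), moreover, $\mathrm{Var}\,V_T(X)\ge q/2\ge d/6$.

**The size of the fluctuations.** Now draw $T$ at random, and then the sample, $X'$ and $X=(u,w,z)$ independently from $f_T$. The density of $\|u\|^2$ has logarithmic derivative at least $1/8$ on $(0,p)$. Thus $y=p-\|u\|^2$ is stochastically dominated by an exponential variable with mean 8. Note that $1-ky/p\le\|\psi(u)\|^2\le1$.

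Given $u$ alone, the terms $\ell(G_j(u),w_j)$ are iid and bounded by $Ca$. Their mean is $\mu(\|\psi(u)\|^2)$, where $\mu(b)$ is the $N(0,b)$ average of
$$g\mapsto\int\ell(g,w)(1+aw\sin g)g_1(w)\,dw.$$
This function has second derivative bounded by $Ca$, so $|\mu'|\le Ca$. The conditional mean of the sum is therefore within $Caky\le Cy$ of $p\mu(1)$. Consequently
$$H=V_T^0(X)-V_T^0(X')\quad\text{satisfies}\quad EH^2\le C(a^2p+1)\le Ca^2p.\tag{7}$$

**What the sample leaves undetermined.** Let $\mathcal G$ be the $\sigma$-field generated by all $n+2$ points, the randomness of the rule, and the values of $G$ at the $n+1$ points other than $X$. Let $\Pi$ be the orthogonal projection onto the span of the values of $\psi$ at those points.

The $u$-components of the points are independent of $T$. Given these components and the revealed values of $G$, the $G_j(u)$ are independent normal variables with common variance $s^2=\|\psi(u)\|^2-\|\Pi\psi(u)\|^2$. Conditioning on the rest of $\mathcal G$ only reweights the $j$-th law by the factor $1+aw_j\sin G_j(u)\in[1/2,3/2]$. So the $G_j(u)$ remain independent given $\mathcal G$.

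Let $\Lambda=E[\psi(u)\otimes\psi(u)]$, and let $u'$ be an independent copy of $u$. By rotation invariance,
$$\|\Lambda\|^2=E\big(\langle u,u'\rangle/p\big)^{2k}\le(2k-1)!!/p^k\le(k/p)^k.$$
Since $\Pi$ is independent of $u$ and has rank at most $n+1$, we have $E\|\Pi\psi(u)\|^2=E\,\mathrm{tr}(\Pi\Lambda)\le\sqrt{n+1}\,\|\Lambda\|$. The assumptions on $n$ and $d$ then give
$$E(1-s^2)\le8k/p+\sqrt{(n+1)(k/p)^k}\le1/20.$$

By Markov's inequality, Chebyshev's inequality and (7), each of the events
$$s^2\ge\tfrac12,\qquad\sum_jw_j^2\ge cp,\qquad|E[H|\mathcal G]|\le Ca\sqrt p$$
has probability at least $9/10$. Let $A$ be their intersection. On $A$, the conditional density of $G_j(u)$ modulo $2\pi$ is bounded below by a constant, so $\mathrm{Var}(\ell(G_j(u),w_j)\mid\mathcal G)\ge ca^2w_j^2$. Thus, given $\mathcal G$, $H$ is a constant plus a sum of independent terms bounded by $Ca$, with total variance at least $ca^2p$.

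**Conclusion.** Write $V_T(X)-V_T(X')=H+H_z$, where $H_z$ is $\mathcal G$-measurable and independent of $A$. Let $A'=A\cap\{|H_z|\le a\sqrt p\}$. In case (a), $H_z=0$ and $\Pr(A')\ge7/10$. In case (b), $H_z=\langle z+z',z-z'\rangle/2$ is the inner product of two independent standard normal vectors in $\mathbb{R}^q$, and conditioning on one of them gives $\Pr(A')\ge ca$.

On $A'$, the conditional mean of $H+H_z$ is at most $C$ conditional standard deviations in absolute value. By the Berry–Esseen theorem, whose error here is $O(p^{-1/2})$, each strict sign has conditional probability at least $c$. But $M(X)-M(X')$ is $\mathcal G$-measurable. So the ranking error averaged over $T$ is at least $c\Pr(A')$. Discarding the tensors for which $f_T$ is not log-concave costs at most $e^{-p/2}$, which is less than half of this bound when $d\ge Ck^8$. □

Together, the upper and lower bounds identify the classes for which the curse of dimensionality disappears.

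**Theorem 5.** *For a sequence $v_d\in(0,1]$, the following statements are equivalent:*

1. *For every $\gamma>0$ there is an integer $r$ such that, for all large $d$, some rule using $d^r$ points has $E\,\mathcal E(M)\le\gamma$ for every $f\in\mathcal F_d(v_d)$.*
2. *$\inf_dv_d>0$.*

*Proof.* If statement 2 holds, apply Theorem 3 with $v=\inf_dv_d$ and with $\gamma/2$ in place of $\gamma$. If it fails, fix $r$ and let $k=r+1$. There are arbitrarily large $d$ with $v_d\le c/k^8$ and $d^r\le c(d/4k)^k$. For these $d$, Theorem 4(a) gives an error of at least $c$, a constant that does not depend on $r$. □

## 5 Conclusions

In this paper we have shown that ordering points by density can be exponentially cheaper, in sample size, than estimating the density. For log-concave densities whose log-density has variance at least a fixed multiple of the dimension, the naive algorithm with a suitable neighbourhood measure finds all high density regions, in large dimension and to any fixed error probability, from polynomially many points. No regularity of the density or of its support is needed, and for ranking the order of the variance condition cannot be lowered. The reason is Theorem 1 together with Proposition 2: smoothing with a small fixed bandwidth may change the log-density by an amount proportional to $d$, but it changes it by nearly the same amount at most points.

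Two questions remain open. The first is the exact degree of the polynomial, for which Theorems 3 and 4 give different powers of the accuracy. The second is the running time, since step (3) of the algorithm is an exhaustive search. By Theorem 2, that step can be replaced by any method that fits $P$ to a small Wasserstein error per coordinate.
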